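# Which Diagnostic Policies Can Be Learned from Source Policies?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer learning system for diagnosis applies existing source policies to new patients and builds a target policy from the records. We ask how many patients it needs to find the best policy whose performance these records determine. For sources with $L$ leaves in total and accuracy $\epsilon$, we find two sharp thresholds. The worst-case sample size is $\Theta(L/\epsilon^2)$ for one source, $\Theta(L^2/\epsilon^2)$ for two, and $2^{\Theta(L)}/\epsilon^2$ for any fixed larger number. With arbitrarily many sources, it is polynomial if each orders at most three tests per patient, and $2^{\Theta(L)}/\epsilon^2$ if four are allowed. One algorithm attains all the upper bounds. It runs in time polynomial in its input, although the state space is exponential in the number of tests.

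## Introduction

A diagnostic protocol decides which tests a patient receives, and therefore which data a hospital collects. Xu et al. (2015) propose to start in a new population by applying source policies from related problems, and then to construct a target policy from the accumulated cases. Their guarantees concern selection among the sources. They leave open which *new* policies the cases can support, and how many cases this takes.

The question has three difficulties. i) Sources can jointly determine the probability of a state that none of them visits. Suppose that one source runs test 1, while another runs test 2 and adds test 1 only after a negative result. No patient is ever seen to be positive on both tests, but subtraction gives the probability of that event. ii) Chains of such subtractions can amplify sampling error. iii) With $N$ binary tests there are $3^N$ states to search.

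In this paper we determine when the amplification is polynomial, in terms of both the number of sources and their depth. Beyond either threshold, a policy can be fully determined by the records and yet impossible to learn in practice. We give three sources on ten tests that determine the entire patient distribution, but need over $10^{16}$ patients to estimate the error rate of a two-test policy to within $0.01$. The third difficulty turns out to be harmless: at most $L^{\log_2 3}$ states need to be searched.

## Related Work

One line of research evaluates test-acquisition policies from retrospective data under positivity assumptions (von Kleist et al. 2023). These assumptions already fail in the example above. Zhang (2026) studies identification of undeployed measurement protocols in a Gaussian model. For partially observed decision processes, Jajoo (2026) and Luo et al. (2026) prove evaluation lower bounds exponential in the horizon. In our different model, one lower bound is doubly exponential in the number of tests, and another uses only four tests per patient.

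The closest techniques come from partial monitoring. Lattimore and Szepesvári (2020, Lemma 20 and Proposition 21) bound the coefficients of unbiased estimators. Their bound is linear in the number of signals when two actions are used, and is $d^{1/2}k^{d/2}$ for $k$ actions and $d$ outcomes. Here $d=2^{N+1}$. Our general upper bounds follow this approach, but depend only on $L$ and hold for all candidate policies at once. Our two-source instance is a decision-tree counterpart of a two-action example of Lattimore and Szepesvári (2019).

A contrast between two and three marginals is familiar from transportation polytopes (De Loera and Onn 2006), and ill-conditioned 0/1 matrices are classical (Alon and Vu 1997). Those results do not say what decision trees of given size or depth can do. Indeed, we show that any number of depth-three trees is well conditioned. Table 1 gives the comparison.

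| Sources | From known estimator bounds | This paper (best policy) |
|---|---|---|
| Two | $O(L^2/\epsilon^2)$ for one fixed policy | $\Theta(L^2/\epsilon^2)$ |
| Fixed number $K\ge3$ | $K^{O(2^N)}/\epsilon^2$ | $2^{\Theta(L)}/\epsilon^2$ |
| Any $K$, depth $\le3$ | $K^{O(2^N)}/\epsilon^2$ | $L^{O(1)}/\epsilon^2$ |
| Any $K$, fixed depth $\ge4$ | $K^{O(2^N)}/\epsilon^2$ | $2^{\Theta(L)}/\epsilon^2$ |

Table 1: Worst-case numbers of patients.

## Diagnosis Model

We fix one context cluster. Patients are drawn independently from an arbitrary unknown law $P$. Each has test results $X\in\{0,1\}^N$ and a condition $Y\in\{-1,1\}$. A *state* $s$ records the results of some tests. We identify it with the subcube of consistent vectors and write $1_s$ for its indicator.

A *policy* is a decision tree that repeats no test on a path and makes a diagnosis $d\in\{-1,1\}$ at each leaf. Stopping in $s$ incurs a known cost $\ell(s,d,y)$, the sum of the test costs and the misdiagnosis cost. The expected cost of $\pi$ is $J(\pi)$.

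We are given $K$ source policies of depth at most $D$. They have $L$ leaves in total, counting leaves of different sources separately. Applying a source to a patient reveals the leaf reached and $Y$.

### Transferable policies

Let $V$ be the real linear span of the indicators of the source leaves, and let $r=\dim V\le L$. Note that $1\in V$. A state is *identified* if $1_s\in V$.

This is the classical criterion of linear estimability (Bose 1944). If $1_s\in V$, then $P(X\in s,Y=y)$ is a linear combination of observable probabilities. Otherwise, some function is orthogonal to $V$ but not to $1_s$. Perturbing the uniform law in that direction changes the probability of $s$ without changing the law of any record.

A policy is *transferable* if all its leaves are identified. Its internal nodes are then identified too, since their indicators are sums of leaf indicators. We scale costs so that transferable policies pay between 0 and 1 on every patient.

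A learner applies a source to each of $n$ patients, possibly choosing adaptively. For every $P$, with probability at least $0.99$, it must output a policy whose cost is at most $\epsilon$ above that of the best transferable policy. The *sample complexity* of a class of source sets is the least sufficient $n$, in the worst case over the class, $N$ and the costs.

An additional source never makes a fixed policy harder to evaluate. It can raise the sample complexity because it makes more policies transferable.

## Target Policy Construction

For $h\in V$, let $a(h)\in\mathbb R^L$ be the vector of least Euclidean norm such that $h=\sum_C a_C(h)1_C$, where $C$ ranges over source leaves. The map $h\mapsto a(h)$ is linear. Let $\hat p(C,y)$ be the frequency of $(C,y)$ in the records of the source containing $C$. Then
$$\hat E(h,y)=\sum_C a_C(h)\,\hat p(C,y)$$
is an unbiased estimate of $E(h,y)=\mathbb E[h(X)1\{Y=y\}]$.

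**Algorithm 1** Transfer through Identified States

1. Apply each source to $n_0$ patients.
2. Search outward from the initial state, allowing test $q$ in state $s$ when both resulting states $s^{q,0},s^{q,1}$ are identified.
3. On the states reached, compute by backward induction
$$U(s)=\min\Big\{\min_d\sum_y\ell(s,d,y)\hat E(1_s,y),\ \min_{q\text{ allowed}}\big[U(s^{q,0})+U(s^{q,1})\big]\Big\}.$$
4. Return the minimizing policy.

Among all transferable policies, the output minimizes
$$\hat J(\pi)=\sum_{s\text{ leaf of }\pi}\sum_y\ell(s,d_s,y)\hat E(1_s,y).$$
Its excess cost is therefore at most $2\Delta$, where $\Delta$ is the maximum of $|\hat J(\pi)-J(\pi)|$ over these policies.

## Theoretical Performance Analysis

### Sample complexity bounds

Throughout, $0<\epsilon\le1/100$. The following bounds concern source sets with at most $L$ leaves, for large $L$, and are uniform in $\epsilon$.

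**Theorem 1.** *With unrestricted depth, the sample complexity is $\Theta(L/\epsilon^2)$ for one source and $\Theta(L^2/\epsilon^2)$ for two. For at most $K$ sources, with $K\ge3$ fixed, it is $2^{\Theta(L)}/\epsilon^2$.*

**Theorem 2.** *With an unrestricted number of sources, the sample complexity is $O(L^{13}/\epsilon^2)$ for $D\le3$, and $2^{\Theta(L)}/\epsilon^2$ for every fixed $D\ge4$.*

The one-source case is classical. We prove the upper bounds here and the lower bounds in the next section.

Take a basis $h_1,\dots,h_r$ of $V$, and points $b_1,\dots,b_r$ of the cube maximizing $|\det(h_i(b_j))|$. Let $f_j\in V$ satisfy $f_j(b_i)=1\{i=j\}$. Cramer's rule and maximality give $|f_j|\le1$ everywhere. Every $h\in V$ equals $\sum_jh(b_j)f_j$.

**Lemma 1.** *If $A\ge1$ and $\|a(f_j)\|_\infty\le A$ for all $j$, then Algorithm 1 succeeds with $O(K^2r^2A^2/\epsilon^2)$ patients.*

*Proof.* For fixed $y$, the cost of a transferable policy is a function of $x$ that lies in $V$ and takes values in $[0,1]$. Expanding it in the $f_j$ gives
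$$\Delta\le\sum_{j,y}|\hat E(f_j,y)-E(f_j,y)|.\tag{1}$$
The records of different sources are independent, so $\operatorname{Var}\hat E(f_j,y)\le KA^2P(Y=y)/n_0$. Hence $\mathbb E\Delta\le rA\sqrt{2K/n_0}$. Apply Markov's inequality with $n=Kn_0$. □

*Proof of the upper bounds in Theorem 1.* If $K=1$, the $f_j$ are the leaf indicators. Then (1) gives
$$\mathbb E\Delta\le\sum_{C,y}\sqrt{P(X\in C,Y=y)/n}\le\sqrt{2L/n}.$$

In general, choose source leaves $C_1,\dots,C_r$ whose indicators form a basis of $V$, and put $M=(1_{C_i}(b_j))$. The coefficients of $f_j$ in this basis are entries of $M^{-1}$. Each column of $M$ has at most $K$ ones, and $|\det M|\ge1$. By Hadamard's inequality the entries of $M^{-1}$ have absolute value at most $K^{r/2}$. Thus we may take $A=\sqrt r\,K^{r/2}$.

If $K=2$, then $M$ is a submatrix of the incidence matrix of a bipartite multigraph, so it is totally unimodular. Hence $f_j$ has a representation with coefficients in $\{0,\pm1\}$. We obtain $a(f_j)$ by subtracting from it its projection onto the space of representations of zero.

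That space is defined by $a_C+a_{C'}=0$ whenever a leaf $C$ of the first source meets a leaf $C'$ of the second. It is spanned by vectors with disjoint supports and nonzero entries $\pm1$, one for each component of the intersection graph. The projection thus has entries in $[-1,1]$, and we may take $A=2$. □

### Sources of bounded depth

Write functions as multilinear polynomials in $x$, and let $\|h\|$ be the sum of the absolute values of the coefficients. A source leaf has at most $2^D$ monomials, with coefficients $\pm1$. Each nonzero coefficient of $f_j$ is a signed sum of at most $2^D$ values of $f_j$. Therefore
$$\|f_j\|\le4^DL.\tag{2}$$

Choose a basis of source leaves, and $r$ monomials on which their coefficient matrix is invertible. Cramer's rule and Hadamard's inequality bound the coefficients of $f_j$ in this basis by $2^{Dr/2}\|f_j\|$. Lemma 1 now gives the exponential upper bound in Theorem 2.

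For depth three we use a standard property of signed graphs (Zaslavsky 1982; Appa and Kotnyek 2006).

**Lemma 2.** *Let $v_1,\dots,v_k$ be linearly independent vectors, each with at most two nonzero entries, all $\pm1$. If $h=\sum_i\lambda_iv_i$, then $|\lambda_i|\le\|h\|_1$. If $h$ is integral, then $\lambda_i\in\frac12\mathbb Z$.*

*Proof.* Restrict to $k$ coordinates on which the matrix is invertible. View coordinates as vertices and vectors as edges or half-edges. Each component is a tree with one additional edge or half-edge.

To represent a unit vector, follow the path from its vertex to the half-edge or cycle, using coefficients $\pm1$. A half-edge receives coefficient $\pm1$. On a cycle, a signed sum of the edges cancels except at the entry vertex, where independence forces the value $\pm2$. These edges receive coefficients $\pm\frac12$. So the inverse matrix has entries in $\{0,\pm\frac12,\pm1\}$. □

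Define the *price* $\kappa(h)$ of $h\in V$ as the least $\|a\|_\infty$ with $h=\sum_Ca_C1_C$. This is a norm on $V$. The indicator of every node of a source has price at most 1.

**Lemma 3.** *If $D\le3$, then $\kappa(h)=O(L^3\|h\|)$ for all $h\in V$.*

*Proof.* We eliminate the cubic, quadratic and linear terms in turn. The key point is that each elimination leaves a system to which Lemma 2 applies. Put
$$R=\{i:x_i\in V,\ \kappa(x_i)\le4\},\qquad W=\operatorname{span}(\{1\}\cup\{x_i:i\in R\}).$$

*Cubic terms.* For a leaf $s$ of depth three with last test $k$, write
$$m_s=\pm1_s=Q\cdot(x_k-\gamma),\qquad Q=(x_i-\alpha)(x_j-\beta),$$
with $\alpha,\beta,\gamma\in\{0,1\}$. Up to sign, $Q$ is the indicator of its parent. Choose one representative leaf for each triple of tests that occurs.

Let $V_2$ be spanned by the nodes of depth at most two and the differences $m_s-m_{s'}$, where $s'$ represents the triple of $s$. Its members have degree at most two, and together with the representatives they span $V$. Cancel the cubic terms of $h$ using the representatives. This costs price at most $\|h\|$ and leaves $h_2\in V_2$ with $\|h_2\|\le9\|h\|$.

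We claim that $V_2\subseteq W+\operatorname{span}G$ for a set $G\subset V$ of $O(L)$ polynomials, each of price at most 2 and of one of two types:

- (I) $(x_i-\alpha)(x_j-\beta)$, with $\alpha,\beta\in\{0,1\}$;
- (II) $x_k(x_i-x_j)$ or $x_k(x_i+x_j-1)$, with $i,j\in R$ and $i,j,k$ distinct.

Nodes of depth at most one lie in $W$. Nodes of depth two have type I up to sign, and we put them in $G$. Now consider $m_s-m_{s'}$. Replacing either leaf by its sibling changes this difference by a parent indicator, up to sign. We may therefore choose the constant in the last factor of each leaf freely.

If the last tests differ, write $m_{s'}=(x_i-\alpha')(x_k-\gamma')(x_j-\beta')$, with $j$ last. Choosing $\gamma=\gamma'$ and $\beta'=\beta$ makes the difference $(\alpha'-\alpha)(x_j-\beta)(x_k-\gamma')$. Up to sign, this is zero or of type I.

If the last tests agree, we can make the difference $x_k(Q-Q')$, where $Q'=(x_i-\alpha')(x_j-\beta')$. When $\alpha=\alpha'$ or $\beta=\beta'$, it is again zero or of type I, up to sign. Otherwise $Q-Q'$ is $\pm(x_i-x_j)$ or $\pm(x_i+x_j-1)$, and has price at most 2. One of $x_i,x_j$ is the first test of a source and has price at most 1. So the other has price at most 4, and the difference has type II up to sign. This proves the claim.

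*Quadratic terms.* Delete the monomials $1$ and $x_i$, $i\in R$, from $h_2$ and from all members of $G$. The polynomials stay in $V$, and each price changes by at most four times the polynomial's norm. Now $h_2\in\operatorname{span}G$.

Give the monomial $x_ix_j$ the *label* $\{i,j\}\setminus R$. In each member of $G$, the quadratic monomials share one label, and the linear part uses only variables in that label.

Choose $G'\subseteq G$ whose quadratic parts form a basis for the span of all the quadratic parts. From each $g\in G\setminus G'$, subtract the combination of $G'$ that cancels its quadratic part. By uniqueness, only members with the same label are used. By Lemma 2, the coefficients lie in $\frac12\mathbb Z\cap[-2,2]$. The remainder is linear and has price $O(L)$. There are two cases.

- If the label has size at most one, the remainder is zero or $\lambda x_k$ with $|\lambda|\ge\frac12$. Rescale the latter to $x_k$, which at most doubles its price.
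- If the label has size two, only one monomial has that label. The remainder is then the difference of two polynomials of type I. It has at most two nonzero coefficients, each $\pm1$.

Thus Lemma 2 applies to a basis $G''$ chosen from the remainders.

*Linear terms.* Cancel the quadratic part of $h_2$ using $G'$. By Lemma 2 this costs price $O(L\|h\|)$ and leaves a linear $h_1$ with $\|h_1\|=O(L\|h\|)$. The quadratic parts of $G'$ are independent, so $h_1\in\operatorname{span}G''$. Lemma 2 expresses $h_1$ using $O(L)$ members of $G''$, each with coefficient $O(L\|h\|)$ and price $O(L)$. □

By (2) and Lemma 3,
$$\|a(f_j)\|_\infty\le\|a(f_j)\|_2\le\sqrt L\,\kappa(f_j)=O(L^{9/2}).$$
Since $K,r\le L$, Lemma 1 gives the bound $O(L^{13}/\epsilon^2)$ in Theorem 2.

### Running time

**Theorem 3.** *At most $r^{\log_23}$ states are identified, with equality for a source that runs all tests. Algorithm 1 runs in time polynomial in $N$, $L$ and $n$.*

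The count is closely related to weight hierarchies of product codes (Wei and Yang 1993) and to counting subcubes inside a vertex set (see Simon 2024). We prove it directly and claim novelty only for its application.

*Proof.* Let $p=\log_23$. We show by induction on $N$ that a family of subcubes whose indicators have rank $r$ has at most $r^p$ members. The case $N=0$ is clear.

Split the family according to whether the last coordinate is 0, 1 or free. Let the three parts have ranks $r_1\ge r_2\ge r_3$, in some order. Any two of $1-x_N$, $x_N$ and $1$ are linearly independent, so the spans of any two parts meet only in zero. Hence $r\ge r_1+r_2$. By induction the family has size at most
$$r_1^p+2r_2^p\le(r_1+r_2)^p\le r^p.$$
The first inequality holds because $(t+1)^p-t^p$ is increasing and equals 2 at $t=1$. A source running all tests has $r=2^N$ and identifies all $3^N$ states.

For the computation, put $\Gamma_{CC'}=|C\cap C'|$ and $g_C=|C\cap s|$. These are easily computed integers with at most $N+1$ bits. With $\Gamma^+$ the pseudoinverse, $s$ is identified exactly when $g^\top\Gamma^+g=|s|$, and then $a(1_s)=\Gamma^+g$. The algorithm needs $O(Nr^p)$ such rational computations. □

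## Hard Instances

### Methodology

In all instances, tests are free and a wrong diagnosis costs 1. We use the standard two-point method.

**Lemma 4.** *Fix a law of $X$ and a function $\theta:\{0,1\}^N\to[-1,1]$. Suppose that some transferable policy has a diagnosis $d(X)$ with $\mathbb E[\theta d]\ge1/8$. Let*
$$I=\max_{\text{sources}}\mathbb E\big[\mathbb E[\theta\mid\text{leaf}]^2\big].$$
*Then learning requires at least $1/(4096\,\epsilon^2I)$ patients. So does estimating the cost of that policy to within $\epsilon$ with probability $0.99$.*

*Proof.* Put $\delta=32\epsilon$, and define $P_\pm$ by $\mathbb E[Y\mid X]=\pm\delta\theta(X)$. A diagnosis rule $d'$ costs $\frac12\mp\frac\delta2\mathbb E[\theta d']$. Under either law, one of $d,-d$ costs at most $\frac12-2\epsilon$. A successful output $d'$ thus costs less than $\frac12$, and the sign of $\mathbb E[\theta d']$ reveals the law. A successful estimate of the cost of $d$ also reveals it.

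The leaf has the same distribution under both laws. Given the leaf, the Kullback–Leibler divergence is $t\ln\frac{1+t}{1-t}\le4t^2$, where $t=\delta\,\mathbb E[\theta\mid\text{leaf}]$ and $|t|\le\frac12$. By the chain rule, the divergence of the whole interaction is at most $4n\delta^2I$. Pinsker's inequality requires it to be at least $2(0.98)^2>1$. □

### One and two sources

Take one source that runs all $N=\lfloor\log_2L\rfloor$ tests. This is agnostic learning of a class of VC dimension $2^N$. For accuracy and failure probability below $1/64$, it needs $2^N/(320\epsilon^2)$ samples (Anthony and Bartlett 1999, Theorem 5.2).

For two sources, take tests $u_1,\dots,u_t$ with $m=2^t\ge8$. Number their outcomes by *positions* $1,\dots,m$ in the reflected Gray code. This code starts at $0\cdots0$ and ends at $0\cdots01$. From an odd position it flips $u_1$, and from an even position it flips the bit just after the first 1. Define two trees.

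- $S_1$ runs every test except $u_1$. Its leaves are $\{1,2\},\{3,4\},\dots,\{m-1,m\}$.
- $S_2$ runs the tests in order, skipping only the one just after the first 1. Its leaves are $\{1\},\{2,3\},\dots,\{m-2,m-1\},\{m\}$.

There are $m+1$ leaves, and successive subtraction identifies every position. Let $X$ be uniform and
$$\theta(i)=(-1)^i\,\frac{2\min(i-1,m-i)}m.$$
The rule $d=\operatorname{sign}\theta$ has $\mathbb E[\theta d]=(m-2)/(2m)\ge1/8$. Every leaf mean has absolute value at most $1/m$, so $I\le m^{-2}$. Taking $m$ as large as $L$ permits, Lemma 4 gives $\Omega(L^2/\epsilon^2)$.

### Three sources

Add three tests $v,w,z$. We use them to run a Fibonacci recurrence along the Gray code. Define three small trees, called *probes*.

- $T_0$ runs $z$, followed by $v$ if $z=0$ and by $w$ if $z=1$.
- $T_1$ runs $v$, followed by $w$ if $v=1$.
- $T_2$ runs $w$, followed by $v$ if $w=1$.

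Let $\tau_1,\dots,\tau_{m/4}$ be $1,2,\dots,1,2$, and let $\tau_j=0$ for $m/4<j\le m/2$. Put $(\alpha_i,\beta_i)=(1,1)$ for odd $i$. For $i=2j$, put $(\alpha_i,\beta_i)=(0,1)$ if $\tau_j=2$, and $(1,0)$ otherwise. The sources are as follows.

1. Run $S_1$, and at its leaf $\{2j-1,2j\}$ run $T_{\tau_j}$.
2. Run $S_2$, and at every leaf except $\{m\}$ run $T_0$.
3. Run all of $u$ to find the position $i$, and run $z$. If $z=0$, run $w$, and then $v$ unless $w=\beta_i$. If $z=1$, run $v$, and then $w$ unless $v=\alpha_i$.

They have at most $10m+1$ leaves. A function sums to zero on every leaf of source 3 exactly when, at each position $i$, it has the form
$$\phi_i(v,w,z)=\begin{cases}\lambda_i(2v-1)\,1\{w=\beta_i\},&z=0,\\ \mu_i(2w-1)\,1\{v=\alpha_i\},&z=1,\end{cases}\tag{3}$$
for some weights $\lambda_i,\mu_i$. Table 2 lists its sums over the leaves of each probe. Each stated condition holds at both positions of every pair where that probe is used.

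| Probe | Condition | Leaf sums |
|---|---|---|
| $T_0$ | none | $-\lambda,\ \lambda,\ -\mu,\ \mu$ |
| $T_1$ | $\alpha=1$ | $-\lambda,\ (1-\beta)\lambda-\mu,\ \beta\lambda+\mu$ |
| $T_2$ | $\beta=1$ | $-\mu,\ (1-\alpha)\mu-\lambda,\ \alpha\mu+\lambda$ |

Table 2: Sums of (3) at one position.

*Every policy is transferable.* Let a function be orthogonal to $V$. Source 3 forces the form (3), and source 2 forces $\lambda_1=\mu_1=0$. If the function vanishes at position $i$, its sums at position $i+1$ vanish on the probe attached to $\{i,i+1\}$. Table 2 then gives $\lambda_{i+1}=\mu_{i+1}=0$. So the function is zero, and $V$ contains all functions.

*One direction is almost invisible.* Start with $(\lambda_1,\mu_1)=(1,1)$. Pass from position $i$ to $i+1$ according to the probe attached to $\{i,i+1\}$:
$$T_0:(\lambda,\mu)\mapsto(\lambda,\mu),\qquad T_1:(\lambda,\mu)\mapsto(\lambda,\lambda+\mu),\qquad T_2:(\lambda,\mu)\mapsto(\lambda+\mu,\mu).$$
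Across $T_1$, $\beta$ changes from 1 to 0, and across $T_2$, $\alpha$ does. Table 2 therefore shows that $\phi_i$ and $\phi_{i+1}$ have equal sums on each leaf of their common probe.

The largest weight is the Fibonacci number $F=F_{m/4+2}\ge2^{m/8}$, and $\lambda_i=F$ for $i\ge m/2$. Let $X$ be uniform and put $\theta(i,\cdot)=(-1)^{i+1}\phi_i/F$.

The alternating signs cancel on all paired leaves, and $\phi_m$ has total sum zero. Thus $\theta$ has mean zero on every source leaf except the four leaves of source 2 at position 1. These have total probability $1/m$ and means $\pm1/(2F)$. Hence $I=1/(4mF^2)$.

*Two tests detect that direction.* For $d=(2v-1)(2w-1)$,
$$\sum_{v,w,z}\phi_i\,d=2\lambda_i(2\beta_i-1)+2\mu_i(2\alpha_i-1).$$
The pair $\{2j-1,2j\}$ therefore contributes $4$, $2\lambda_{2j-1}/F$ or $2\mu_{2j-1}/F$ to $\sum\theta d$, according as $\tau_j$ is 0, 1 or 2. There are $m/4$ pairs of the first kind and $8m$ points, so $\mathbb E[\theta d]\ge1/8$. Lemma 4 gives
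$$n\ge\frac{mF^2}{1024\,\epsilon^2}.$$
Taking the largest power of two with $10m+1\le L$ completes the proof of Theorem 1. □

With ten tests, $m=128$ and $F=5{,}702{,}887$. At $\epsilon=0.01$ the bound exceeds $4\times10^{16}$.

### Sources of depth four

Take tests $x_1,\dots,x_m,z$. For a conjunction $g$ of at most three literals, let $S_g$ check these literals in order, stop at the first failure, and run $z$ if none fails. It has at most five leaves, and including it puts $gz$ in $V$. We use the following sources:

- $S_g$ for $g=1,x_1,x_2,x_3$;
- for each $B=\{i,i+2,i+3\}$ with $1\le i\le m-3$, the sources $S_g$ for $g=\prod_{j\in B}(1-x_j)$ and for the four products of two or three distinct variables indexed by $B$;
- one source that runs only $x_m$.

They have at most $25m$ leaves. Expanding the products shows that $z(x_i+x_{i+2}+x_{i+3})\in V$. By induction, every $zx_i$ lies in $V$. So the policy that runs $x_m$ and $z$ and diagnoses $d=(2x_m-1)(2z-1)$ is transferable.

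Let $\xi\in(-1.5,-1.4)$ solve $\xi^3+\xi^2+1=0$. Put $\psi(e_i)=\xi^{i-m}$ on unit vectors, $\psi(0)=-\sum_i\psi(e_i)$, and $\psi=0$ elsewhere. Then $Z=\sum_x|\psi(x)|$ lies in $[1,7]$. Draw $x$ from $|\psi|/Z$, let $z$ be an independent fair bit, and set $\theta=(2z-1)\operatorname{sign}\psi(x)$. We have $\mathbb E[\theta d]=2/Z\ge1/8$.

A leaf that does not test $z$ has mean zero. On a leaf of $S_g$ that does, the mean is proportional to $\sum_x\psi(x)g(x)$. This sum vanishes for $g=1$ and for products of two or three variables. For $g=\prod_{j\in B}(1-x_j)$ it equals $-\xi^{i-m}(1+\xi^2+\xi^3)=0$.

Only $g=x_1,x_2,x_3$ remain, and each holds with probability at most $1.4^{3-m}$. Thus $I\le1.4^{3-m}$. Lemma 4 with $m=\lfloor L/25\rfloor$ completes the proof of Theorem 2. □

### Consequences for diagnosis confidence

By Lemma 4, both exponential bounds also apply to confidence intervals for a single two-test policy. They concern records collected by the sources, before any new policy is deployed. Trying transferable policies on patients removes the obstacle.

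**Proposition.** *If the learner may apply any transferable policy, then $O(L^{2+\log_23}\log(2L)/\epsilon^2)$ patients suffice, for all $K$ and $D$.*

*Proof.* For each state $s$ reached in step 2 of Algorithm 1, follow an allowed path to $s$ and stop on reaching $s$ or leaving the path. This policy is transferable. Apply it to $O(r^2\log(2r)/\epsilon^2)$ patients. By Theorem 3, Hoeffding's inequality and a union bound, all the probabilities $P(X\in s,Y=y)$ are then estimated to within $\epsilon/(4r)$ with probability $0.99$.

A transferable policy has at most $r$ leaves, since their indicators are linearly independent members of $V$. So every such policy's cost is estimated to within $\epsilon/2$, and the empirical minimizer succeeds. □

## Conclusion

Source records support learning the best transferable policy from polynomially many patients when there are at most two sources, or when each orders at most three tests. Neither limit can be raised, even for sources that determine the policy's cost exactly. The optimization itself always takes polynomial time. These are worst-case results for binary tests. We have not optimized the exponent 13 or determined the bases of the exponential bounds.
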